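\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of the bound $\mu\le\frac14$ on free energy fluctuations in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Sherrington-Kirkpatrick model with Gaussian bonds, in zero field and at any fixed positive temperature, we give a short proof that the sample-to-sample fluctuations of the free energy satisfy $\Delta F_N\le CN^{1/4}$. This is the bound $\mu\le\frac14$ which Aspelmeier obtained with replicas. The proof simplifies a method of Aronow and Lopatto. Unlike the recent proofs of sharper bounds, it does not need to know that the Parisi measure is supported on an interval. We also derive Aspelmeier's two exact relations between fluctuations and bond chaos by an integration by parts.
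\end{abstract}

\maketitle

How much does the free energy of a spin glass vary from one sample to the next? The Sherrington-Kirkpatrick model \cite{SK} in zero field has the partition function
\[
Z(J)=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),
\]
with independent standard Gaussian bonds $J_{ij}$. Its fluctuations are defined by $\beta^2\Delta F_N^2=\Var\log Z$. Throughout, $0<\beta<\infty$ is fixed, $E_J$ is the average over all bonds, and $c,C$ are positive constants which depend only on $\beta$. Aspelmeier \cite{Asp} obtained two results about $\Delta F_N$, and we prove both.

The first concerns bond chaos. Let $J'$ be a second set of bonds, jointly Gaussian with $J$, in which each bond has correlation $\rho=(1+\epsilon^2)^{-1/2}$ with its counterpart. Take independent replicas $1,2$ with bonds $J$ and $3,4$ with bonds $J'$. With overlaps $q_{ab}=\sigma^a\cdot\sigma^b/N$ and thermal average $\langle\cdots\rangle$, put
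\[
A_2(\epsilon)=E_J\langle q_{13}^2\rangle-\frac1N,\qquad
A_4(\epsilon)=E_J\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\rangle .
\]
Then for every $N$ and for $r=1,2$,
\begin{equation}
\beta^2\Delta F_N^2=(-1)^r\frac{N^2\beta^4}{16}\int_0^\infty f_rA_4\,d\epsilon+\frac{N\beta^2}{4}\int_0^\infty g_rA_2\,d\epsilon ,
\label{chaos}
\end{equation}
where
\[
f_1=\frac{4\epsilon^2\arcsin\rho}{(1+\epsilon^2)^2},\quad
g_1=\frac{2\arcsin\rho}{(1+\epsilon^2)^{3/2}},\quad
f_2=\frac{2\epsilon\log(1+\epsilon^2)}{(1+\epsilon^2)^2},\quad
g_2=\frac{\epsilon\log(1+\epsilon^2)}{(1+\epsilon^2)^{3/2}} .
\]
(The arXiv version of \cite{Asp} omits the square in the denominator of $f_2$. This is a misprint, since the integral would then diverge.)

The second result is that the exponent in $\Delta F_N\sim N^\mu$ obeys $\mu\le\frac14$. In \cite{Asp} it comes from inserting a nonrigorous replica calculation into Eq.~\eqref{chaos}. We prove it in the form
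\begin{equation}
\Delta F_N\le CN^{1/4}\qquad\text{for all }N.
\label{main}
\end{equation}

Rigorous bounds at low temperature came slowly. Chatterjee \cite{Cha} proved $\Delta F_N^2\le CN/\log N$, using a variance formula which we show to be equivalent to Eq.~\eqref{chaos}. In 2026, for $\beta>1$, Aronow and Lopatto \cite{AL} proved $\Delta F_N^2\le CN^{7/15}$, and a preprint of OpenAI \cite{OAI} obtained $\mu=\frac16$. These results are stronger than Eq.~\eqref{main}, but their proofs are long. Both also rest on Lopatto's theorem \cite{Lop} that the Parisi measure is supported on an interval.

Like \cite{AL}, we work with a small positive number $n$ of replicas. Let
\[
\phi(n)=\frac1{nN}\log E_JZ^n=\frac{E_J\log Z}{N}+\frac{n\beta^2\Delta F_N^2}{2N}+\cdots .
\]
This function is convex for $n\ge0$ \cite{Chen}. Indeed, the Bou\'e-Dupuis formula \cite{BD} (see \cite[Lemma 1]{Chen}) states that for a Lipschitz function $F$ and a standard Brownian motion $B$,
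\[
\frac1n\log Ee^{nF(B_1)}=\sup_v E\Big[F\Big(B_1+n\int_0^1v_s\,ds\Big)-\frac n2\int_0^1|v_s|^2ds\Big],
\]
where $v$ ranges over square integrable progressively measurable processes. For the convex function $F=\log Z$ this is a supremum of convex functions of $n$. We will define a function $P(n)$, independent of $N$, and show that
\begin{align}
|\phi(n)-P(n)|&\le Cn^{-1/3}N^{-2/3} &&(0<n<1),\label{size}\\
P(2n)-P(n)&\le Cn^5 &&(0<n\le\tfrac14).\label{fifth}
\end{align}
Convexity then gives
\[
\frac{\beta^2\Delta F_N^2}{2N}=\phi'(0)\le\frac{\phi(2n)-\phi(n)}{n}\le C\big(n^4+n^{-4/3}N^{-2/3}\big),
\]
and the choice $n=\frac14N^{-1/8}$ proves Eq.~\eqref{main}.

Eq.~\eqref{size} is part of Theorem 1.1 of \cite{AL}. We prove it in full, but the strategy is theirs: optimize Guerra's interpolation at finite $N$, apply the Brascamp-Lieb inequality with the spins held fixed, and compare each overlap level with averages over its neighbors. We shorten the last step by making the comparison after conditioning, where it is an exact inequality. The fifth power in Eq.~\eqref{fifth} goes back to Kondor \cite{Kon}; see \cite{AL,Pei} for rigorous work. Our main simplification is to get this upper bound from the optimality conditions at a single point, and to notice that Eqs.~\eqref{size} and \eqref{fifth} already suffice. Neither Lopatto's theorem nor the further refinement of Eq.~\eqref{size} in \cite{AL} is needed.

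\paragraph{Correlated bonds.}
We begin with Eq.~\eqref{chaos}. Let $S(\rho)$ be the covariance of $\log Z(J)$ and $\log Z(J')$, so that $S(0)=0$ and $S(1)=\beta^2\Delta F_N^2$. For smooth $F$ with bounded derivatives, Gaussian integration by parts gives
\[
\frac{d}{d\rho}E_JF(J)F(J')=\sum_eE_J\,\partial_eF(J)\,\partial_eF(J'),
\]
where $e$ runs over the pairs $i<j$. Write $\sigma_e=\sigma_i\sigma_j$, so that $\sum_e\sigma_e^a\sigma_e^b=(N^2q_{ab}^2-N)/2$. Applying the rule twice,
\begin{align*}
S'&=\frac{\beta^2}{N}\sum_eE_J\langle\sigma_e^1\sigma_e^3\rangle=\frac{N\beta^2}{2}A_2,\\
S''&=\frac{\beta^4}{N^2}\sum_{e,e'}E_J\big\langle\sigma_e^1(\sigma_{e'}^1-\sigma_{e'}^2)\,(\sigma_e^3-\sigma_e^4)\sigma_{e'}^3\big\rangle=\frac{N^2\beta^4}{4}A_4 .
\end{align*}
If $k$ is absolutely continuous and $k(0)=k(1)=0$, then $(kS')'$ integrates to zero, and so
\begin{equation}
\beta^2\Delta F_N^2=\int_0^1\big[kS''+(1+k')S'\big]\,d\rho .
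\label{family}
\end{equation}
The choice $k=0$ is Chatterjee's formula. Since $|d\rho|=\epsilon(1+\epsilon^2)^{-3/2}d\epsilon$, the choices $k=-\sqrt{1-\rho^2}\arcsin\rho$ and $k=-\rho\log\rho$ give Eq.~\eqref{chaos} for $r=1$ and $r=2$.

\paragraph{Interpolating free energy.}
We turn to Eq.~\eqref{size} and set up Guerra's interpolation for $E_JZ^n$ \cite{Gue,Tal}. An order parameter is a function $\zeta(q)=n+d\zeta([0,q])$, where $d\zeta$ is a positive measure of mass $1-n$ on $[0,1]$. These functions form a compact convex subset of $L^1$. For $0\le t\le\beta^2$ put $\tau=\beta^2-t$, and for a field $h\in\mathbb R^N$ put
\[
-\mathcal H(\sigma,h)=\sqrt{t/N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\cdot\sigma .
\]
Let $\Phi(q,h)$, which also depends on $J$, solve the $N$-dimensional Parisi equation
\begin{equation}
\partial_q\Phi+\frac\tau2\big(\Delta\Phi+\zeta|\nabla\Phi|^2\big)=0,\qquad
\Phi(1,h)=\log\sum_\sigma e^{-\mathcal H(\sigma,h)},
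\label{pde}
\end{equation}
and define
\[
G(t,\zeta)=\frac1{nN}\log E_Je^{n\Phi(0,0)}-\frac\tau2\int_0^1q\zeta(q)\,dq,\qquad P(n)=\min_\zeta G(0,\zeta).
\]
At $t=\beta^2$ we have $G=\phi(n)$ for every $\zeta$. At $t=0$ the spins decouple, so $P(n)$ does not depend on $N$.

On an interval where $\zeta$ is constant, $e^{\zeta\Phi}$ solves the backward heat equation. This constructs $\Phi$ for step functions, and H\"older's inequality shows that $\Phi$ is jointly convex in $(J,h)$. Differentiating Eq.~\eqref{pde} gives the usual regularity, just as for one spin \cite{AC,JT}. At fixed $N$, the $h$-derivatives of positive order are bounded, and they and $\Phi$ are Lipschitz in $\zeta\in L^1$, uniformly in $(q,J,h)$. Formulas for general $\zeta$ therefore follow from those for step functions by approximation.

The following probability law goes with $\Phi$. Draw $J$ from the Gaussian law reweighted by $e^{n\Phi(0,0)}$. Run the diffusion
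\[
dh_q=\tau\zeta\nabla\Phi(q,h_q)\,dq+\sqrt\tau\,dB_q,\qquad h_0=0,
\]
whose generator is $\mathcal L=\frac\tau2\Delta+\tau\zeta\nabla\Phi\cdot\nabla$. Finally draw $\sigma$ from the Gibbs measure in the field $h_1$. Where $\zeta$ is constant, the drift reweights the Brownian increment from $q$ to $r$ by $e^{\zeta[\Phi(r,h_r)-\Phi(q,h_q)]}$. Multiplying these factors, we find that the joint density of $(J,h,\sigma)$, relative to Gaussian bonds, a driftless field and uniform spins, is proportional to
\begin{equation}
\exp\Big(-\mathcal H(\sigma,h_1)-\int\Phi(q,h_q)\,d\zeta(q)\Big).
\label{density}
\end{equation}
From now on $E$, $\Var$ and $\|\cdot\|_2$ refer to this law, and $E_q$ is the expectation given $J$ and $(h_r)_{r\le q}$.

Let $M_q$ and $K_q$ be the mean and covariance matrix of $\sigma$ under $E_q$, and let $H_q=\nabla^2\Phi(q,h_q)$. By Eq.~\eqref{pde},
\[
(\partial_q+\mathcal L)\nabla\Phi=0,\qquad(\partial_q+\mathcal L)\nabla^2\Phi=-\tau\zeta(\nabla^2\Phi)^2 .
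\]
It\^o's formula gives $M_q=\nabla\Phi(q,h_q)$, $dM_q=\sqrt\tau H_q\,dB_q$ and
\[
K_q=E_q\Big[K_1+\tau\int_q^1H_r^2\,dr\Big],\qquad
H_q=E_q\Big[K_1+\tau\int_q^1\zeta(r)H_r^2\,dr\Big].
\]
With $\Gamma(q)=E|M_q|^2/N$ it follows that
\begin{equation}
\zeta(q)K_q\le H_q\le K_q,\qquad \Gamma'(q)=\frac\tau N E\Tr H_q^2 .
\label{hessian}
\end{equation}
Let $R_q$ be the overlap of two copies of $\sigma$ drawn independently under $E_q$. Its mean is $ER_q=\Gamma(q)$.

The derivatives of $G$ are
\begin{align}
G(t,\tilde\zeta)-G(t,\zeta)&=\frac\tau2\int_0^1(\Gamma(q)-q)(\tilde\zeta-\zeta)\,dq+O\big(\|\tilde\zeta-\zeta\|_{L^1}^2\big),\label{dzeta}\\
\partial_tG&=-\frac n{4N}-\frac14\int E(R_q-q)^2\,d\zeta(q),\label{dt}
\end{align}
where the remainder is uniform at fixed $N$ and $\beta$. The first follows from the linearized equation $(\partial_q+\mathcal L)\delta\Phi=-\frac\tau2|\nabla\Phi|^2\delta\zeta$ and the Lipschitz dependence of $\Gamma$ on $\zeta$. For the second, linearizing in $t$ gives
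\[
\partial_tG=\frac{1}{2N\sqrt{tN}}\sum_eE[J_e\sigma_e]-\frac1{2N}\int_0^1E\big[\Tr H_q+\zeta|M_q|^2\big]dq+\frac12\int_0^1q\zeta\,dq .
\]
In the first term, integrate by parts in $J_e$, using Eq.~\eqref{density} and $\partial_e\Phi(q,h_q)=\sqrt{t/N}\,E_q\sigma_e$. In the second, the formula for $H_q$ gives $E[\Tr H_q+\zeta|M_q|^2]/N=1-\int_{(q,1]}\Gamma\,d\zeta$. The three terms become
\[
\frac14\Big(1-\frac nN-\int ER_q^2\,d\zeta\Big)-\frac12\Big(1-\int q\Gamma\,d\zeta\Big)+\frac14\Big(1-\int q^2d\zeta\Big),
\]
which is Eq.~\eqref{dt}.

Now let $\tau>0$ and let $\zeta$ minimize $G(t,\cdot)$. By Eq.~\eqref{dzeta}, $d\zeta$ is supported on the minimizers of $q\mapsto\int_q^1(\Gamma(r)-r)\,dr$. The derivative of this function is $q-\Gamma(q)$. It vanishes at $0$ by spin flip symmetry, and it is positive at $1$, so $1$ is not a minimizer. The first and second derivative tests therefore give
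\begin{equation}
\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\text{on the support of }d\zeta .
\label{contact}
\end{equation}
By Eq.~\eqref{hessian}, at these points
\begin{equation}
E\Tr H_qK_q\le\frac{N}{\tau\zeta(q)},\qquad E\Tr K_q^2\le\frac N{\tau\zeta(q)^2}.
\label{traces}
\end{equation}
We label levels by the quantiles $q(u)=\min\{q:\zeta(q)\ge u\}$, $n<u<1$. Each $q(u)$ lies in the support, $\zeta(q(u))\ge u$, and $d\zeta$ is the image of $du$.

\paragraph{Fluctuations of the overlap.}
We must bound $V(u)=E(R_{q(u)}-q(u))^2$ at a minimizer. The observable to use, taken from \cite{AL} up to normalization, is
\[
D_q=|\sigma-M_q|^2/N,\qquad ED_q=1-\Gamma(q).
\]
We claim that for every order parameter and every positive measure $\nu\le d\zeta$,
\begin{equation}
\Var\int D_q\,d\nu\le\frac4{N^2}\int E\Tr H_qK_q\,d\nu .
\label{BL}
\end{equation}
The Brascamp-Lieb inequality \cite[Theorem 4.1]{BL} states that under a probability density $e^{-U}$ on $\mathbb R^d$, where $U$ is smooth with positive definite Hessian, a smooth square integrable function $Y$ satisfies
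\[
\Var Y\le E\sup_{v\ne0}\frac{(\partial_vY)^2}{\partial_v^2U}.
\]
By moving both measures to a fine grid, we may assume that $\zeta$ is a step function. Condition on $\sigma$, and use as coordinates the bonds and the finitely many increments of $h$. By Eq.~\eqref{density}, $U$ is a strictly convex quadratic plus $\int\Phi_q\,d\zeta$, where $\Phi_q=\Phi(q,h_q)$ is convex. The Cauchy-Schwarz inequality for the Hessian of $\Phi$ in $(J,h)$ gives
\[
(\partial_vD_q)^2=\frac4{N^2}\big[(\sigma-M_q)\cdot\partial_vM_q\big]^2\le\frac4{N^2}W_q\,\partial_v^2\Phi_q,
\qquad W_q=(\sigma-M_q)\cdot H_q(\sigma-M_q).
\]
Hence $Y=\int D_q\,d\nu$ satisfies $(\partial_vY)^2\le4N^{-2}\,\partial_v^2U\int W_q\,d\nu$, which bounds its variance given $\sigma$. A gauge transformation, which flips $\sigma_i$ together with the field and the bonds at site $i$, preserves both $Y$ and the joint law. So the conditional mean of $Y$ does not depend on $\sigma$. Averaging over $\sigma$ and using $EW_q=E\Tr H_qK_q$ proves Eq.~\eqref{BL}.

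Return to the minimizer. Split $(n,1)$ into blocks $I=(\ell,\min(2\ell,1))$ with $\ell=n,2n,4n,\dots$. Fix a block and a number $0<\delta\le1$, and put
\[
b=\frac1{N\tau\ell},\qquad w=\frac b{\delta^2}.
\]
Call $u$ good if $(u-w,u+w)\subset I$ and $q(\cdot)$ varies by at most $\delta$ on this window. We show that $V(u)\le70\delta^2$ for good $u$.

Write $q=q(u)$ and $Q=|M_q|^2/N$. Let $D_-$ and $D_+$ be the averages of $D_{q(v)}$ over $v\in(u-w,u)$ and $v\in(u,u+w)$. Their means lie within $\delta$ of $1-q$ by Eq.~\eqref{contact}. Their variances are at most $4b/w$ by Eqs.~\eqref{traces} and \eqref{BL}. Thus
\[
\|D_\pm-(1-q)\|_2\le\eta:=\sqrt5\,\delta .
\]
For $r\ge q$ we have $E_qD_r=1-E_q|M_r|^2/N\le1-Q$, while for $r\le q$ we have $E_qD_r=1-Q+|M_q-M_r|^2/N$. Let $\bar M$ be the average of $M_{q(v)}$ over $(u-w,u)$, and put $y=|M_q-\bar M|^2/N$. Averaging and Jensen's inequality give
\begin{equation}
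E_qD_+\le1-Q\le1-Q+y\le E_qD_- .
\label{sandwich}
\end{equation}
Therefore $\|Q-q\|_2\le2\eta$ and $\|y\|_2\le2\eta$. Moreover $D_--E_qD_-=-2\bar M\cdot(\sigma-M_q)/N$, so that $4E[\bar M\cdot K_q\bar M]/N^2\le\eta^2$. Finally, $\kappa=(\Tr K_q^2)^{1/2}/N$ satisfies $E\kappa^2\le b/\ell\le\eta^2$, by Eq.~\eqref{traces} and $w\le\ell$. Since $E_qR_q=Q$ and $E_qR_q^2=\Tr[(K_q+M_qM_q^T)^2]/N^2$,
\begin{align*}
V(u)&=E\Big[(Q-q)^2+\frac{2M_q\cdot K_qM_q}{N^2}+\kappa^2\Big]\\
&\le E\Big[(Q-q)^2+\frac{4\bar M\cdot K_q\bar M}{N^2}+4\kappa y+\kappa^2\Big]\le14\eta^2=70\delta^2 .
\end{align*}

It remains to measure the points which are not good. As $q(\cdot)$ is monotone, $I$ splits into at most $2/\delta$ intervals on each of which it varies by at most $\delta$. A point farther than $w$ from their ends is good. So the set of $u\in I$ with $V(u)>70\delta^2$ has measure at most $\min(\ell,4b/\delta^3)$. This also holds for $\delta>1$, when the set is empty. Hence
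\[
\int_IV\,du\le140\int_0^\infty\delta\,\min\Big(\ell,\frac{4b}{\delta^3}\Big)d\delta\le C\ell^{1/3}b^{2/3}=C\ell^{-1/3}(N\tau)^{-2/3}.
\]
The sum over blocks is geometric, and we obtain
\begin{equation}
\int E(R_q-q)^2\,d\zeta\le Cn^{-1/3}(N\tau)^{-2/3}.
\label{overlap}
\end{equation}
By Eq.~\eqref{dt}, $p(t)=\min_\zeta G(t,\zeta)$ is Lipschitz. Wherever it is differentiable, $p'(t)=\partial_tG(t,\zeta)$ for a minimizer $\zeta$, because $G(\cdot,\zeta)$ touches $p$ from above. Now $p(0)=P(n)$, $p(\beta^2)=\phi(n)$, and $\tau^{-2/3}$ is integrable. Eqs.~\eqref{dt} and \eqref{overlap} thus prove Eq.~\eqref{size}.

\paragraph{Single-spin calculation.}
For Eq.~\eqref{fifth} we may take $N=1$, $t=0$ and $\tau=\beta^2$. Primes on $\Phi$ denote $h$-derivatives. Here $\Phi$ is even in $h$, $|\Phi'|\le1$ and $0\le\Phi''\le1$. It\^o's formula applied to $\Gamma'=\tau EH_q^2$ gives, for almost every $q$,
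\[
\Gamma''(q)=\tau^2E\big[\Phi'''(q,h_q)^2-2\zeta(q)\Phi''(q,h_q)^3\big].
\]
We first show that for every order parameter
\begin{equation}
\Gamma''(q)\ge cq-C\zeta(q).
\label{curvature}
\end{equation}
The function $-\Phi'''$ is annihilated by $\partial_q+\mathcal L+3\tau\zeta\Phi''$ and vanishes at $h=0$. At $q=1$ it equals $\psi=2\theta(1-\theta^2)$, where $\theta=\tanh h$. For $h\ge0$,
\[
\psi''=(12\theta^2-8)\psi,\qquad\psi'\ge-4(1-\theta^2),\qquad0\le\Phi'\le\min(h,1)\le2\theta ,
\]
so $\mathcal L\psi\ge-8\tau\psi$. Thus $e^{-8\tau(1-q)}\psi$ is a subsolution on the half line with the same boundary values, and the maximum principle gives $-\Phi'''\ge e^{-8\tau}\psi$ there. Next, $|h_q-\beta B_q|\le\beta^2\sqrt q$. On the event $1+\beta\le B_q/\sqrt q\le2+\beta$, whose probability does not depend on $q$, we therefore have $\beta\sqrt q\le h_q\le2\beta+2\beta^2$ and $\psi(h_q)\ge c\sqrt q$. This proves Eq.~\eqref{curvature}.

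Now let $\zeta$ attain $P(n)$, where $n\le\frac12$. Take $0<s<n$ and consider the single point $a=q(n+s)$. On $[0,a)$ we have $\zeta<2n$. Eq.~\eqref{curvature}, together with Eq.~\eqref{contact} at $a$, gives
\[
ca^3-Cna^2\le\int_0^aq\,\Gamma''(q)\,dq=a\Gamma'(a)-\Gamma(a)\le0 ,
\]
so $a\le Cn$. The function $\Gamma(q)-q$ vanishes at $0$ and at $a$, and its second derivative is at least $-Cn$ in between. Hence
\[
\Gamma(q)-q\le Cna^2\le Cn^3\qquad(0\le q\le a).
\]
The order parameter $\max(\zeta,n+s)$ is admissible for $P(n+s)$. It exceeds $\zeta$ by at most $s$, and only on $[0,a)$. Since $G(0,\cdot)$ has no explicit dependence on $n$, Eq.~\eqref{dzeta} gives
\[
P(n+s)-P(n)\le Cn^4s+Cs^2 .
\]
Summing over equal steps from $n$ to $2n$ and letting $s\to0$ proves Eq.~\eqref{fifth}. This completes the proof of Eq.~\eqref{main}.

\paragraph{Discussion.}
The exponent $\frac14$ arises here from balancing the cost $n^5$ of changing the replica number against the finite size error $n^{-1/3}N^{-2/3}$. Both estimates use the minimizing order parameter only through Eq.~\eqref{contact}. It may have atoms or gaps, and the same argument covers temperatures above, at and below the transition. Our constants depend on $\beta$, so we make no claim about the ground state. Nor do we establish the replica predictions of \cite{Asp} for the overlap distribution, which the proof bypasses.

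Eq.~\eqref{family} also accounts for the four-replica term, whose meaning was left open in \cite{Asp}. It is the derivative of the two-replica term with respect to the bond correlation. Its opposite signs in the two relations are those of the two weights $k$.

\end{document}
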